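# Characterization of Spurious Local Minima for Low-Rank Adaptation of Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) fine-tunes a pretrained network by adding a trainable low-rank matrix to each layer. Fully trained deep linear networks have no spurious local minima under the square loss, but it has been open whether this remains true when several layers are adapted with low rank. We answer this question for every pretrained linear network that has full rank on the data, with arbitrary depth, widths and adapter ranks. The answer is decided by one integer $\nu$, computed from the adapter ranks and the ranks of the pretrained features. If $\nu\le 1$, then for generic labels every local minimizer is global and satisfies a gradient dominance condition. If $\nu\ge 2$, then open sets of labels produce local minimizers of arbitrarily poor quality. Networks with invertible layers, including linear residual networks with bottleneck blocks, belong to the first case. An explicit $3\times3$ example shows that even for them the genericity of the labels cannot be dropped. Finally, for narrowing networks, computing the optimal loss with rank-one adapters is NP-hard.

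## 1 Introduction

Large pretrained models are commonly specialized to new tasks by low-rank adaptation (Hu et al., 2022). Each weight matrix $W_k$ is frozen and replaced by $W_k+B_kA_k$, and only the thin factors $A_k,B_k$ are trained. The resulting loss is nonconvex for two reasons: each adapter is a product, and adapters in different layers multiply one another. It is therefore important to know whether restricting the updates in this way creates traps for local search.

Deep linear networks are the standard model for such questions. When all weights are trained, every local minimizer of their square loss is global (Baldi and Hornik, 1989; Kawaguchi, 2016; Lu and Kawaguchi, 2017). For adapted linear networks with invertible layers, Zeng and Lee (2024) determined the expressive power and left optimization aside. Landscape guarantees for LoRA have been obtained by linearizing the network (Jang et al., 2024) or by assuming restricted strong convexity in the weights (Kim et al., 2025).

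This paper studies the exact end-to-end map
$$
M(\theta)=(W_l+B_lA_l)\cdots(W_1+B_1A_1),\qquad \theta=(A_k,B_k)_{k=1}^l, \tag{1}
$$
and two properties of its loss $F$. The first is the absence of *spurious local minimizers*, that is, local minimizers that are not global. The second is *gradient dominance* at a local minimizer $\theta^*$: for some $\lambda>0$ and all $\theta$ near $\theta^*$,
$$
F(\theta)-F(\theta^*)\le\lambda\|\nabla F(\theta)\|^2. \tag{2}
$$
Under (2), gradient descent with a small step size, started near $\theta^*$, converges linearly to a local minimizer of the same value (see, e.g., Rebjock and Boumal, 2025).

To our knowledge, the first property was undecided even for two identity layers with rank-one adapters. We determine exactly which full-rank pretrained networks and adapter ranks have it for generic labels.

### 1.1 Our Contributions

**Characterization of local minimizers:** For generic labels, the local minimizers of the LoRA loss correspond exactly to those of a least squares problem with nested rank constraints. Each of them satisfies gradient dominance. No linearization, regularization or lower bound on the adapter ranks is assumed.

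**A necessary and sufficient condition:** The nested constraints define a sequence of ranks, and $\nu$ counts its plateaus. Spurious local minimizers are absent for generic labels if and only if $\nu\le1$.

**Arbitrary labels and losses:** Suppose the pretrained hidden layers lose no input direction. Then there are no spurious local minimizers for any differentiable convex loss once the *sum* of the adapter ranks reaches the output dimension. Below this threshold, exceptional labels can produce them even when all pretrained layers are identities. For narrowing networks, we show that the training problem is NP-hard.

### 1.2 Related Work

**Theory of low-rank adaptation:** Zeng and Lee (2024) showed, under nonsingularity assumptions, that adapter ranks add across the layers of a square linear network. Our change of variables builds on their telescoping expansion. Jang et al. (2024) excluded spurious local minima in the linearized regime, with weight decay and with rank of the order of the square root of the sample size. Kim et al. (2025) replaced linearization by restricted strong convexity and smoothness, again with weight decay. Xu et al. (2025) analyzed gradient flow for adapted matrix factorization from small and spectral initializations. Recent papers study the adapter ranks needed at global minimizers (Nguyen-Chi et al., 2026), the singular geometry of LoRA (Ferry et al., 2026), and approximation by diagonal-plus-low-rank layers (Chen et al., 2026).

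**Landscape of linear and residual networks:** Laurent and von Brecht (2018) treated convex losses for fully trained networks without a bottleneck. We use their device of moving a local minimizer without changing the network function, and extracting new stationarity conditions from the move. Comparing minimizers in parameter space and in function space follows Trager et al. (2020), Nouiehed and Razaviyayn (2022), and Levin et al. (2025). For linear residual networks with square blocks, Hardt and Ma (2017) proved gradient dominance near the origin, and Zhou and Liang (2017) proved it near full-rank global minimizers. As in the latter paper, we obtain gradient dominance by first showing that minimizers have full rank and then using the surjectivity of the Jacobian.

**Structured low-rank approximation:** Nested rank constraints appear in time series analysis (Ahn and Reinsel, 1988) and define matrix Schubert varieties (Fulton, 1992). Least squares over such a set is a sum of heterogeneous quadratic forms in the sense of Bolla et al. (1998). Factorizations with general fixed supports can have spurious minima and can be NP-hard (Lin et al., 2022; Le et al., 2023). We show that adaptation of a dense deep network induces a staircase support, and we classify these supports.

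## 2 Preliminaries of Adapted Linear Networks

In this section, we set up the loss function, define the integer $\nu$, and describe the maps that adaptation can reach. All proofs are given in the supplementary materials.

The pretrained weights are $W_k\in\mathbb R^{d_k\times d_{k-1}}$ for $k\in[l]:=\{1,\dots,l\}$. The adapters are $B_k\in\mathbb R^{d_k\times r_k}$ and $A_k\in\mathbb R^{r_k\times d_{k-1}}$, where $r_k=0$ means that layer $k$ is not adapted. We write
$$
R_k=r_1+\dots+r_k,\qquad R=R_l,\qquad W_{k:i}=W_k\cdots W_{i+1},\qquad M_0=W_{l:0},
$$
with $W_{i:i}=I$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $e_i$ is a standard basis vector, and $P^+$ is the pseudoinverse of $P$. The first $j$ columns of a matrix $\Delta$ are denoted by $\Delta_{1:j}$.

### 2.1 The Loss Function

Given inputs $X$, labels $Y$ and a frozen head $H$ (possibly the identity), the square loss is $\frac12\|HM(\theta)X-Y\|^2$. Our only standing assumption is that the pretrained network has full rank on the data:
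$$
\operatorname{rank}(HM_0X)=\min\{\operatorname{rank}H,\operatorname{rank}X\}\ge1.
$$
For generic weights, this is the usual condition that no hidden layer is narrower than this minimum.

The matrices $H$ and $X$ can be removed. Write $H=UH'$ and $X=X'V^\top$, where $U,V$ have orthonormal columns, $H'$ has full row rank and $X'$ has full column rank. Up to an additive constant, the loss is $\frac12\|H'M(\theta)X'-U^\top YV\|^2$. Absorb $X'$ into $W_1,A_1$ and $H'$ into $W_l,B_l$. These substitutions are surjective linear maps on parameters and on labels. They therefore preserve local and global minimality, gradient dominance, and genericity.

Transposing the network if necessary, we may thus work throughout with
$$
F(\theta)=\tfrac12\|M(\theta)-Y\|^2,\qquad M_0\in\mathbb R^{p\times n},\qquad \operatorname{rank}M_0=p\le n. \tag{3}
$$

### 2.2 The Rank Profile

Let $K_k=\ker W_{k:0}$ for $0\le k<l$, let $K_l=\mathbb R^n$, and put $n_k=\dim K_k$. These subspaces increase with $k$. After a rotation of the input, we may assume that $K_k=\operatorname{span}(e_1,\dots,e_{n_k})$.

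If $n_{k-1}<j\le n_k$, then the input $e_j$ reaches only the first $k$ layers of the pretrained network. We give this input the *budget* $b_j:=R_k$. The *rank profile* is defined by
$$
\rho_0=0,\qquad \rho_j=\min\{\rho_{j-1}+1,\ b_j,\ p\}\quad (j\in[n]).
$$
A *plateau* is a value in $\{1,\dots,p-1\}$ that occurs more than once among $\rho_1,\dots,\rho_n$. We let $\nu$ be the number of plateaus.

We call the network *lossless* if $W_{l-1:0}$ is injective. In that case $b_j=R$ for every $j$, and hence $\nu\le1$. Networks with invertible layers are lossless. In particular, taking $W_k=I$ gives the linear residual network whose $k$-th block has inner width $r_k$.

In contrast, a full-rank network $\mathbb R^5\to\mathbb R^3\to\mathbb R^3$ with $r_1=r_2=1$ has profile $(1,1,2,2,2)$, so $\nu=2$.

### 2.3 The Reachable Maps

Let $\Delta(\theta)=M(\theta)-M_0$ and $Z=Y-M_0$. Define
$$
\mathcal V=\{\Delta\in\mathbb R^{p\times n}:\operatorname{rank}\Delta_{1:j}\le b_j\text{ for all }j\in[n]\},\qquad \phi(\Delta)=\tfrac12\|\Delta-Z\|^2.
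$$
The set $\mathcal V$ is a closed cone. Since one column raises the rank by at most one, replacing $b_j$ by $\rho_j$ does not change $\mathcal V$.

**Proposition 1.** *Every $\theta$ satisfies $\Delta(\theta)\in\mathcal V$. Conversely, every $\Delta\in\mathcal V$ with $\operatorname{rank}(M_0+\Delta)=p$ equals $\Delta(\theta)$ for some $\theta$. Consequently, $\inf F=\min_{\mathcal V}\phi$.*

For lossless networks, $\mathcal V$ is the set of matrices of rank at most $R$, in agreement with Zeng and Lee (2024). In general, each hidden layer that discards input directions can impose a further rank constraint.

## 3 Local Minimizers for Generic Labels

Proposition 1 identifies the optimal value. It does not identify the local minimizers, because the map $\theta\mapsto\Delta(\theta)$ need not be open onto $\mathcal V$. In this section, we show that this failure matters only for exceptional labels, and we then classify the landscapes.

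### 3.1 Characterization and Gradient Dominance

**Theorem 1.** *There is a proper algebraic subset $\mathcal E\subset\mathbb R^{p\times n}$, depending only on the pretrained weights and the adapter ranks, such that the following hold for all $Y\notin\mathcal E$.*

*(a) A point $\theta$ is a local minimizer of $F$ if and only if $\Delta(\theta)$ is a local minimizer of $\phi$ on $\mathcal V$. Every local minimizer of $\phi$ on $\mathcal V$ arises in this way. In particular, $F$ attains its infimum.*

*(b) Every local minimizer $\theta^*$ of $F$ satisfies $\operatorname{rank}M(\theta^*)=p$ and $\operatorname{rank}\Delta(\theta^*)_{1:j}=\rho_j$ for all $j$. The gradient dominance condition (2) holds at $\theta^*$.*

The set $\mathcal E$ is closed and has measure zero, so any label noise with a density avoids it almost surely. The pretrained weights need not be generic.

The proof uses a change of variables that turns the adapted network into a two-factor model with a staircase support. This change of variables can be singular where $M(\theta)$ loses rank. The main step is to show that a local minimizer is stationary in the new variables even at such points.

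### 3.2 When Spurious Local Minimizers Exist

**Theorem 2.** *Consider the loss (3).*

*(a) If $\nu\le1$, then for every $Y\notin\mathcal E$, all local minimizers of $F$ are global.*

*(b) If $\nu\ge2$, then for every $K\ge1$ there is a nonempty open set of labels $Y$ for which $F$ has a local minimizer $\theta^*$ with $F(\theta^*)>K\inf F$. This local minimizer satisfies (2).*

Because they satisfy (2), the spurious minimizers in part (b) trap gradient descent from an open set of initializations. The following corollary evaluates $\nu$ for common architectures.

**Corollary 1.** *For generic labels, there are no spurious local minimizers if the network is lossless, or if $p\le2$, or if only one layer is adapted.*

*Suppose instead that $l\ge2$, all $W_k$ have full rank, and all hidden layers have the same width $d$ with $p\le d\le n$. Then spurious local minimizers exist for a nonempty open set of labels if and only if*
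$$
0<r_1<n-d\qquad\text{and}\qquad r_1<R<p.
$$

Thus the landscape does not improve monotonically with the adapter ranks. For the network $\mathbb R^5\to\mathbb R^3\to\mathbb R^3$, the ranks $(1,0)$, $(0,1)$ and $(2,1)$ give no spurious local minimizers for generic labels, whereas the ranks $(1,1)$ give them on an open set.

## 4 Local Minimizers for Arbitrary Labels

In this section, we drop the genericity of the labels. We first give guarantees that hold without it, and then present two obstructions.

### 4.1 Lossless Networks

**Theorem 3.** *Consider a lossless network and a differentiable function $\mathcal L:\mathbb R^{p\times n}\to\mathbb R$. Let $\theta$ be a local minimizer of $\mathcal L\circ M$, and put $G=\nabla\mathcal L(M(\theta))$ and $\Delta=\Delta(\theta)$. Then either $G=0$, or*
$$
\operatorname{rank}\Delta=R<p,\qquad \Delta^\top G=0,\qquad G\Delta^\top=0.
$$
*Consequently:*

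*(a) If $\mathcal L$ is convex and $R\ge p$, then every local minimizer is global.*

*(b) For the square loss and any $Y$, a local minimizer $\theta$ can be spurious only if both $\operatorname{rank}(Y-M_0)>R$ and $\operatorname{rank}M(\theta)<p$.*

Part (a) applies to the cross-entropy loss as soon as the total adapter rank reaches the number of classes, whatever the sample size. The individual adapters may all have rank one. Part (b) excludes spurious minimizers whenever adaptation can match the loss of full fine-tuning.

### 4.2 Linear Residual Networks

The case left over by Theorem 3(b) does occur.

**Theorem 4.** *Let $l=2$, $W_1=W_2=I_3$ and $r_1=r_2=1$. For $\tau\ge2$, let*
$$
Y=I_3+\begin{pmatrix}-1&0&0\\0&-1&\tau\\0&\tau/2&1/2\end{pmatrix}.
$$
*Then the point $\theta^\circ$ given by*
$$
B_1=e_2,\quad A_1=(0,-1,\tau),\quad B_2=e_1,\quad A_2=(-1,0,0)
$$
*is a local minimizer with $F(\theta^\circ)=(1+\tau^2)/8$, whereas $\inf F=1/2$.*

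Here $\mathcal V$ is the set of matrices of rank at most two, on which $\phi$ has no spurious local minimizer. The trap is created entirely by the product of the two blocks. Hence the absence of spurious minima in deep linear networks does not extend to all labels once residual blocks have bottlenecks, and $\mathcal E$ cannot be omitted from Theorems 1 and 2.

### 4.3 Narrowing Networks

When the number of plateaus is allowed to grow, the difficulty is not specific to local search.

**Theorem 5.** *Given pretrained weights, integer labels $Y$ and a rational number $t$, it is NP-hard to decide whether $\inf F\le t$. This holds even if every $W_k$ is a coordinate projection and every $r_k=1$.*

For the same networks, full fine-tuning fits any labels exactly and has no spurious local minimizers. The hardness is therefore caused by the low-rank restriction.

## 5 Conclusion

We classified the landscapes of multi-layer LoRA on pretrained linear networks of full rank. For generic labels, all local minimizers satisfy gradient dominance, and they are guaranteed to be global exactly when the rank profile has at most one plateau. Several questions remain. Our results do not cover pretrained networks that are rank deficient on the data, or training with weight decay. They also do not show that gradient descent from the standard initialization reaches a minimizer when $\nu\le1$. That would require control of saddle points and of unbounded trajectories.

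---

# Supplementary Materials

## A Proof of Main Results

We first introduce the tools shared by the proofs. The four lemmas stated here are proved in Appendix B.

**Change of variables.** Let $P_k(\theta)=(W_l+B_lA_l)\cdots(W_{k+1}+B_{k+1}A_{k+1})$, so that $P_l=I$ and $P_0=M(\theta)$. Note that $\operatorname{range}P_k\subseteq\operatorname{range}P_i$ for $k\le i$. Define
$$
\Psi(\theta)=(A_k,C_k)_{k=1}^l,\qquad C_k=P_k(\theta)B_k\in\mathbb R^{p\times r_k}.
$$
Then $P_{k-1}=P_kW_k+C_kA_k$. For an arbitrary $\xi=(A_k,C_k)_{k=1}^l$, define $Q_l=I$ and $Q_{k-1}=Q_kW_k+C_kA_k$. Solving the recursion gives
$$
Q_i(\xi)=W_{l:i}+\sum_{k>i}C_kA_kW_{k-1:i},\qquad P_i=Q_i\circ\Psi. \tag{4}
$$

Let $C=[C_1,\dots,C_l]\in\mathbb R^{p\times R}$. Let $S\in\mathbb R^{R\times n}$ be the vertical stack of the blocks $A_kW_{k-1:0}$. Then
$$
Q_0(\xi)=M_0+CS. \tag{5}
$$
The $k$-th block of $S$ ranges over all matrices that vanish on $K_{k-1}$. Hence $(A_k)_k\mapsto S$ is a linear surjection onto the staircase space
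$$
\mathcal S=\{S\in\mathbb R^{R\times n}:S_{ij}=0\text{ whenever }i>b_j\}.
$$
Pairs $(C,S)$ always range over $\mathbb R^{p\times R}\times\mathcal S$. For a differentiable function $h$ and $G=\nabla h(CS)$, the pair $(C,S)$ is a critical point of $h(CS)$ if and only if
$$
GS^\top=0\qquad\text{and}\qquad c_i^\top g_j=0\ \text{ whenever } i\le b_j, \tag{6}
$$
where $c_i$ and $g_j$ are the columns of $C$ and $G$.

**Orbits.** Consider the transformations $\Delta\mapsto U\Delta T$, with $U$ invertible and $T$ invertible upper triangular. Let $j_1<\dots<j_t$ be the pivot columns of $\Delta$, that is, those at which $\operatorname{rank}\Delta_{1:j}$ increases. Row reduction, followed by clearing the other columns, brings $\Delta$ to the *canonical form* $\sum_{a=1}^te_ae_{j_a}^\top$. So there are finitely many orbits, one for each set of pivots.

Each orbit $\mathcal O$ is a semialgebraic embedded submanifold. Coordinates on it are the pivot columns and the coefficients that express each other column in the earlier pivot columns. Its tangent space at $\Delta$ is
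$$
\{U\Delta+\Delta T:\ U\text{ arbitrary},\ T\text{ upper triangular}\}.
$$
We write $N_\Delta$ for the normal space, which has dimension $pn-\dim\mathcal O$.

Let $\mathcal O^*$ be the orbit on which $\operatorname{rank}\Delta_{1:j}=\rho_j$ for all $j$. By lower semicontinuity of rank, $\mathcal O^*$ is relatively open in $\mathcal V$.

Since $b_j$ is nondecreasing, $(C,S)\mapsto(UC,ST)$ preserves $\mathbb R^{p\times R}\times\mathcal S$. The image of the derivative of $(C,S)\mapsto CS$ therefore contains the tangent space to the orbit of $\Delta=CS$. This has two consequences.

- **(O1)** If (6) holds, then $G\in N_\Delta$.
- **(O2)** If $\Delta\in\mathcal O^*$, then near $(C,S)$ the product map is a submersion into $\mathcal O^*$.

We also use the following elementary observation.

- **(★)** Every point that is sufficiently close to a local minimizer and has the same value is itself a local minimizer.

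**Lemma 1.** *Fix $\theta$ and $\xi=\Psi(\theta)$. Let $\mathcal X$ be the set of $\xi'=(A_k',C_k')_k$ such that the columns of $C'_k$ and of $Q_k(\xi')$ lie in $\operatorname{range}P_k(\theta)$ for all $k\in[l]$. On a neighborhood of $\xi$ in $\mathcal X$ there is a continuous map $\sigma$ with $\sigma(\xi)=\theta$ and $\Psi(\sigma(\xi'))=\xi'$. If $\operatorname{rank}M(\theta)=p$, then $\Psi$ is a submersion at $\theta$.*

**Lemma 2.** *Let $h$ be differentiable, and let $\theta$ be a local minimizer of $h(\Delta(\theta))$. Then the pair $(C,S)$ associated with $\Psi(\theta)$ satisfies (6).*

**Lemma 3.** *For every $\Delta\in\mathcal V\setminus\mathcal O^*$ there is a proper subspace $N'_\Delta\subsetneq N_\Delta$ with the following property. If $h$ is differentiable and $(C,S)$ is a local minimizer of $h(CS)$ with $CS=\Delta$, then $\nabla h(\Delta)\in N'_\Delta$.*

**Lemma 4.** *For any matrix $Z$ and any $s\ge0$, every local minimizer of $\|\Delta-Z\|$ subject to $\operatorname{rank}\Delta\le s$ is global.*

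### Proof of Proposition 1

We first show that
$$
\mathcal V=\{CS:\ C\in\mathbb R^{p\times R},\ S\in\mathcal S\}. \tag{7}
$$
The first $j$ columns of $CS$ lie in the span of $c_1,\dots,c_{b_j}$, so $CS\in\mathcal V$. Conversely, let $\Delta\in\mathcal V$. Row reduction gives an invertible matrix $V$, with rows $v_i^\top$, such that
$$
(V\Delta)_{ij}=0\quad\text{whenever }i>b_j. \tag{8}
$$
Take $C$ to be the first $R$ columns of $V^{-1}$ and $S$ the first $R$ rows of $V\Delta$, padding with zeros if $R>p$. Then $S\in\mathcal S$ and $CS=\Delta$. This proves (7). Together with (4) and (5), it gives $\Delta(\theta)\in\mathcal V$.

Now suppose that $M=M_0+\Delta$ has rank $p$. For $0\le i\le p$, let $L_i$ be the matrix with rows
$$
v_1^\top M_0,\ \dots,\ v_i^\top M_0,\ v_{i+1}^\top M,\ \dots,\ v_p^\top M.
$$
We claim that $V$ can be chosen so that every $L_i$ has rank $p$. Property (8) is preserved when $V$ is replaced by $TV$ with $T$ unit upper triangular.

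Fix $i$. This replacement leaves $E=\operatorname{span}(v_{i+1},\dots,v_p)$ unchanged, and it can make $\operatorname{span}(v_1,\dots,v_i)$ any complement of $E$. Since $M_0^\top$ is injective, the subspace $E'=\{v:M_0^\top v\in M^\top E\}$ has dimension at most $p-i$. We can therefore choose a complement of $E$ that meets $E'$ only at zero. Since $M^\top$ is also injective, this choice gives $\operatorname{rank}L_i=p$. Hence $\det(L_iL_i^\top)$ is a nonzero polynomial in the entries of $T$, and a generic $T$ works for all $i$ simultaneously.

Construct $(C,S)$ from this $V$, and choose matrices $A_k$ that produce $S$. By (4),
$$
VQ_kW_{k:0}=L_{\min\{R_k,p\}},
$$
so every $Q_k$ has rank $p$. Set $B_k=Q_k^+C_k$. Downward induction gives $P_k=Q_k$ for all $k$, and hence $M(\theta)=M$.

Finally, for any $\Delta\in\mathcal V$, the polynomial
$$
t\mapsto\det\big((M_0+t\Delta)(M_0+t\Delta)^\top\big) \tag{9}
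$$
is nonzero at $t=0$ and thus has finitely many roots. Since $\mathcal V$ is a cone, the reachable points are dense in $\mathcal V$. Therefore $\inf F=\min_{\mathcal V}\phi$. ∎

### Proof of Theorem 1

We use the following standard facts (Bochnak et al., 1998).

- Sets defined by first-order formulas over the reals are semialgebraic.
- Semialgebraic maps do not increase dimension.
- A semialgebraic set with fibers of dimension at most $a$ over a base of dimension at most $b$ has dimension at most $a+b$.
- A semialgebraic subset with empty interior in a semialgebraic manifold has smaller dimension than the manifold.
- Taking the Zariski closure preserves dimension.

*The exceptional set.* For each orbit $\mathcal O\subseteq\mathcal V$, let
$$
\mathcal B_1(\mathcal O)=\{(\Delta,G):\ \Delta\in\mathcal O,\ \operatorname{rank}(M_0+\Delta)<p,\ G\in N_\Delta\}.
$$
The orbit is invariant under positive scaling, and (9) has finitely many roots. Hence the set of $\Delta\in\mathcal O$ with $\operatorname{rank}(M_0+\Delta)<p$ has empty interior in $\mathcal O$. It follows that $\dim\mathcal B_1(\mathcal O)<pn$.

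For $\mathcal O\ne\mathcal O^*$, let $\mathcal B_2(\mathcal O)$ consist of the pairs $(\Delta,G)$ with $\Delta\in\mathcal O$ for which $\frac12\|CS-(\Delta-G)\|^2$ has a local minimizer with $CS=\Delta$. This set is semialgebraic. By Lemma 3, its fiber over $\Delta$ lies in $N'_\Delta$. Hence $\dim\mathcal B_2(\mathcal O)<pn$.

For almost every $Z$, the squared distance to $Z$ has only nondegenerate critical points on the submanifold $\mathcal O^*$ (Milnor, 1963, Theorem 6.6). The labels $Y=M_0+Z$ for which this fails form a semialgebraic null set $\mathcal E_0$.

Let $\mathcal E$ be the Zariski closure of the union of $\mathcal E_0$ and the images of all the sets $\mathcal B_1(\mathcal O)$ and $\mathcal B_2(\mathcal O)$ under $(\Delta,G)\mapsto M_0+\Delta-G$. Then $\dim\mathcal E<pn$. Fix $Y\notin\mathcal E$.

*From $F$ to $\phi$.* Let $\theta^*$ be a local minimizer of $F$, with associated pair $(C,S)$. Put $\Delta^*=CS$ and $G=\Delta^*-Z$, so that $Y=M_0+\Delta^*-G$. By Lemma 2 and (O1), $G\in N_{\Delta^*}$. Since $(\Delta^*,G)$ lies in no set $\mathcal B_1(\mathcal O)$, we have $\operatorname{rank}M(\theta^*)=p$.

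By Lemma 1, $\theta\mapsto(C,S)$ is a submersion at $\theta^*$. Submersions are open, so $(C,S)$ is a local minimizer of $\phi(CS)$. Since $(\Delta^*,G)$ lies in no set $\mathcal B_2(\mathcal O)$, we have $\Delta^*\in\mathcal O^*$. By (O2), $\theta\mapsto\Delta(\theta)$ is a submersion into $\mathcal O^*$ near $\theta^*$. Thus $\Delta^*$ is a local minimizer of $\phi$ on $\mathcal O^*$, and hence on $\mathcal V$.

*Gradient dominance.* Since $Y\notin\mathcal E_0$, the Hessian of $\phi|_{\mathcal O^*}$ at $\Delta^*$ is positive definite. Hence, for some $c>0$ and all $\Delta\in\mathcal O^*$ near $\Delta^*$,
$$
\phi(\Delta)-\phi(\Delta^*)\le c\,\|\operatorname{grad}\phi(\Delta)\|^2,
$$
where $\operatorname{grad}$ is the gradient along $\mathcal O^*$. Near $\theta^*$, the Jacobian $J$ of $\theta\mapsto\Delta(\theta)$ maps onto the tangent space of $\mathcal O^*$, and its nonzero singular values are at least some $\eta>0$. Therefore
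$$
\|\nabla F\|=\|J^\top\operatorname{grad}\phi\|\ge\eta\|\operatorname{grad}\phi\|,
$$
and (2) holds with $\lambda=c/\eta^2$.

*From $\phi$ to $F$.* Let $\Delta$ be a local minimizer of $\phi$ on $\mathcal V$. By continuity, any $\theta$ with $\Delta(\theta)=\Delta$ is a local minimizer of $F$. It remains to show that such a $\theta$ exists. The orbit of $\Delta$ lies in $\mathcal V$, so $\Delta-Z\in N_\Delta$. Since $Y\notin\mathcal E$, this forces $\operatorname{rank}(M_0+\Delta)=p$, and Proposition 1 applies. In particular, the global minimum of $\phi$ on the closed set $\mathcal V$ is reached. ∎

### Proof of Theorem 2

**(a)** Let $j_0$ be the number of $j\in[n]$ with $\rho_j=0$. If $\nu=0$, then $\rho_j=\min\{j-j_0,p\}$ for $j\ge j_0$. Hence $\mathcal V=\{\Delta:\Delta_{1:j_0}=0\}$ is a linear space, on which $\phi$ is convex.

If $\nu=1$, let $s$ be the plateau and $J$ the last index with $\rho_J=s$. Then $\rho_j=\min\{j-j_0,s\}$ for $j_0\le j\le J$, and $\rho_j=\min\{s+j-J,p\}$ for $j\ge J$. Hence
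$$
\mathcal V=\{\Delta:\ \Delta_{1:j_0}=0,\ \operatorname{rank}\Delta_{1:J}\le s\}.
$$
This is the product of a point, a set of matrices of rank at most $s$, and a linear space. The function $\phi$ is a sum over these three factors, so Lemma 4 shows that its local minimizers are global. In both cases, Theorem 1 transfers the conclusion to $F$.

**(b)** Let $s_1<s_2$ be two plateaus, so that $1\le s_1<s_2<p$. For $a\in[s_2]$, let $j_a$ be the first index with $\rho_{j_a}=a$. Put $J_i=j_{s_i}+1$. Then $\rho_{J_i}=s_i$, and neither $J_i$ is among the $j_a$.

Fix $\epsilon>0$ with $2K\epsilon^2<1$. Define $Z$ by the following columns, with all other columns zero:
$$
z_{j_a}=2e_a\quad(a\in[s_2]\setminus\{s_1,s_2\}),
$$
$$
z_{j_{s_1}}=e_{s_2+1},\qquad z_{J_1}=\epsilon e_{s_1},\qquad z_{j_{s_2}}=e_{s_1},\qquad z_{J_2}=\epsilon e_{s_2}.
$$

Let $\Delta^{\rm g}$ be $Z$ with columns $J_1$ and $J_2$ set to zero. It is nonzero only in the columns $j_a$, so $\Delta^{\rm g}\in\mathcal V$. Let $\Delta^{\rm b}$ be $Z$ with column $j_{s_1}$ set to zero. Its $j$-th column lies in $\operatorname{span}(e_1,\dots,e_{\rho_j})$, so $\Delta^{\rm b}\in\mathcal V$. Their values are $\phi(\Delta^{\rm g})=\epsilon^2$ and $\phi(\Delta^{\rm b})=1/2$.

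We show that $\Delta^{\rm b}$ is a strict local minimizer. For $\Delta\in\mathcal V$ near $\Delta^{\rm b}$, the range of $\Delta_{1:J_i}$ has dimension exactly $s_i$. Its orthogonal projector $\Pi_i$ is close to the projector $\Pi_i^0$ onto $\operatorname{span}(e_1,\dots,e_{s_i})$.

The two ranges are nested. The standard chart for nested pairs of subspaces therefore gives $\Pi_i=e^\Omega\Pi_i^0e^{-\Omega}$ for $i=1,2$. Here $\Omega$ is small and skew-symmetric, and it vanishes on the diagonal blocks indexed by
$$
I_1=\{1,\dots,s_1\},\qquad I_2=\{s_1+1,\dots,s_2\},\qquad I_3=\{s_2+1,\dots,p\}.
$$

Split $Z=[Z_1,Z_2,0]$ after columns $J_1$ and $J_2$, and let $D_i=Z_iZ_i^\top$. By the Pythagorean theorem,
$$
2\phi(\Delta)=\|Z\|^2-\sum_{i=1}^2\operatorname{tr}(\Pi_iD_i)+\big\|\Delta-[\Pi_1Z_1,\Pi_2Z_2,0]\big\|^2. \tag{10}
$$
Both $D_i$ are diagonal, with the following entries $D_i(a)$:

| index $a$ | $a<s_1$ | $s_1$ | $s_1<a<s_2$ | $s_2$ | $s_2+1$ | $a>s_2+1$ |
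|---|---|---|---|---|---|---|
| $D_1(a)$ | $4$ | $\epsilon^2$ | $0$ | $0$ | $1$ | $0$ |
| $D_2(a)$ | $0$ | $1$ | $4$ | $\epsilon^2$ | $0$ | $0$ |

Expanding the exponential gives
$$
\operatorname{tr}(\Pi_i^0D_i)-\operatorname{tr}(\Pi_iD_i)=\sum_{a\le s_i<a'}\big(D_i(a)-D_i(a')\big)\Omega_{aa'}^2+O(\|\Omega\|^3).
$$
After summing over $i$, the coefficient of $\Omega_{aa'}^2$ is

- $D_1(a)\ge\epsilon^2$ on $I_1\times I_2$;
- $D_2(a)\ge\epsilon^2$ on $I_2\times I_3$;
- $(D_1+D_2)(a)-(D_1+D_2)(a')\ge(1+\epsilon^2)-1=\epsilon^2$ on $I_1\times I_3$.

By (10), $\phi(\Delta)\ge\phi(\Delta^{\rm b})$ near $\Delta^{\rm b}$. Equality forces $\Omega=0$ and $\Delta=[\Pi_1^0Z_1,\Pi_2^0Z_2,0]=\Delta^{\rm b}$.

Choose a closed ball about $\Delta^{\rm b}$ such that $\Delta^{\rm b}$ is the unique minimizer of $\phi$ on the intersection of the ball with $\mathcal V$. By compactness, for all $Z'$ near $Z$, the corresponding minimum is attained in the interior of the ball and has value close to $1/2$. The value at $\Delta^{\rm g}$ stays close to $\epsilon^2<1/(2K)$. Removing $\mathcal E$ from this open set of labels leaves a nonempty open set, and Theorem 1 completes the proof. ∎

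### Proof of Corollary 1

If $\rho_j=\rho_{j-1}<p$, then $\rho_j=b_j$. So every plateau is a budget that lies in $\{1,\dots,p-1\}$. In each of the first three cases there is at most one such value, and hence $\nu\le1$.

In the last case, $b_j=r_1$ for $j\le n-d$ and $b_j=R$ otherwise. Two plateaus thus require $0<r_1<R<p$. Under this condition, $r_1$ is a plateau exactly when $r_1<n-d$. When that holds, the profile first reaches $R$ at the index $n-d+R-r_1<n$, so $R$ is a plateau as well. Now apply Theorem 2. ∎

### Proof of Theorem 3

For a lossless network, $\mathcal S=\mathbb R^{R\times n}$. By Lemma 2, every local minimizer satisfies
$$
GS^\top=0,\qquad C^\top G=0. \tag{11}
$$
Suppose that $G\ne0$. We show that $C$ and $S$ both have rank $R$.

In each of the two steps below, we construct a curve through $\Psi(\theta)$ that lies in the set $\mathcal X$ of Lemma 1 and keeps $CS$ fixed. By Lemma 1 and (★), such a curve lifts to local minimizers with the same $G$. Hence (11) holds along the curve for small $\epsilon$.

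*The columns of $C$ are independent.* Suppose that $C\gamma=0$, where $\gamma\ne0$ has blocks $\gamma_k\in\mathbb R^{r_k}$. Choose $w$ with $Gw\ne0$. Since $W_{l-1:0}$ is injective, there is $y$ with $y^\top W_{l-1:0}=w^\top$. Replace $A_k$ by $A_k+\epsilon\gamma_ky^\top W_{l-1:k-1}$. Then $S$ becomes $S+\epsilon\gamma w^\top$, and $CS$ is unchanged.

By (4), for $i<l$ the matrix $Q_i$ changes by
$$
\epsilon\Big(\sum_{k>i}C_k\gamma_k\Big)y^\top W_{l-1:i}=-\epsilon\Big(\sum_{k\le i}C_k\gamma_k\Big)y^\top W_{l-1:i}.
$$
For $k\le i$, the columns of $C_k$ lie in $\operatorname{range}P_k\subseteq\operatorname{range}P_i$. So the curve lies in $\mathcal X$. Now (11) gives $Gw\gamma^\top=0$, a contradiction.

*The rows of $S$ are independent.* Suppose that $\gamma^\top S=0$ with $\gamma\ne0$. By (4) and (11), $G^\top P_1=G^\top W_{l:1}$. This is nonzero because $W_{l:1}$ has rank $p$. So there is $v\in\operatorname{range}P_1$ with $G^\top v\ne0$.

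Replace $C$ by $C+\epsilon v\gamma^\top$, which leaves $CS$ unchanged. Every column of every $C_k$ and $Q_k$ changes by a multiple of $v$, and $v\in\operatorname{range}P_k$ for all $k\in[l]$. So this curve also lies in $\mathcal X$. Now (11) gives $\gamma v^\top G=0$, a contradiction.

It follows that $\operatorname{rank}\Delta=R$. Equation (11) gives $\Delta^\top G=0$ and $G\Delta^\top=0$. It also gives $R<p$, since $C^\top G=0$ and $G\ne0$.

For (a), the assumption $R\ge p$ forces $G=0$, and convexity makes $M(\theta)$ a global minimizer of $\mathcal L$.

For (b), let $\theta$ be spurious, so that $G\ne0$. The matrices $\Delta$ and $G$ have orthogonal column spaces and orthogonal row spaces. Hence $Y-M_0=\Delta-G$ has rank $R+\operatorname{rank}G>R$.

Suppose in addition that $\operatorname{rank}M(\theta)=p$. By Lemma 1, $(C,S)$ is a local minimizer of $\phi(CS)$. At factors of full rank, the product map is a submersion into the matrices of rank $R$, which form an open subset of $\mathcal V$. So $\Delta$ is a local minimizer on $\mathcal V$. It is global by Lemma 4, a contradiction. ∎

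### Proof of Theorem 4

Let $\kappa=\sqrt{1+\tau^2}>2$ and $q=(0,\tau,1)^\top$. The vectors
$$
w_1=-e_1,\qquad w_2=(0,-1,\tau)^\top/\kappa,\qquad w_3=q/\kappa
$$
are the columns of an orthogonal matrix $O$. Direct computation gives
$$
M(\theta^\circ)=qe_3^\top,\qquad \Delta(\theta^\circ)O=\operatorname{diag}(1,\kappa,0),\qquad ZO=\operatorname{diag}(1,\kappa,\kappa/2).
$$
Hence $F(\theta^\circ)=\kappa^2/8$. By Proposition 1 and the Eckart–Young theorem, $\inf F=1/2$.

Let $\theta\to\theta^\circ$, and put $D=M(\theta)-M(\theta^\circ)$. We first show that
$$
e_1^\top De_2=o(\|D\|). \tag{12}
$$
The matrix $\Delta(\theta)$ has rank exactly two, and its range is contained in $\operatorname{span}(B_1,B_2)$. So the two spaces coincide, and $B_1=\Delta(\theta)x$ with $x=\Delta(\theta)^+B_1$ bounded. Since $e_3^\top\Delta(\theta^\circ)=0$, we get $e_3^\top B_1=e_3^\top Dx=O(\|D\|)$. Therefore
$$
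M(\theta)B_1=DB_1+q\,e_3^\top B_1=O(\|D\|).
$$
On the other hand,
$$
M(\theta)B_1=(1+A_1B_1)\,(I+B_2A_2)B_1
$$
is a scalar multiple of a vector that tends to $e_2$. Its first coordinate is therefore $o(\|D\|)$. Since $e_1^\top q=0$ and $B_1\to e_2$, this coordinate equals $e_1^\top DB_1=e_1^\top De_2+o(\|D\|)$. This proves (12).

Let $E=DO$. Since $e_2=(-w_2+\tau w_3)/\kappa$, equation (12) says that $E_{12}=\tau E_{13}+o(\|E\|)$. Hence
$$
E_{12}^2+E_{13}^2=\kappa^2E_{13}^2+o(\|E\|^2). \tag{13}
$$
The matrix $\operatorname{diag}(1,\kappa,0)+E$ has rank two, so the Schur complement of its leading $2\times2$ block vanishes. This gives
$$
\kappa E_{33}=\kappa E_{31}E_{13}+E_{32}E_{23}+O(\|E\|^3).
$$
By (13) and the inequality $2ab\le a^2+b^2$,
$$
\kappa E_{33}\le\tfrac12\big(E_{31}^2+E_{12}^2+E_{13}^2+E_{32}^2+E_{23}^2\big)+o(\|E\|^2)\le\big(\tfrac12+o(1)\big)\|E\|^2.
$$
Consequently,
$$
2\big(F(\theta)-F(\theta^\circ)\big)=\|E\|^2-\kappa E_{33}\ge\big(\tfrac12-o(1)\big)\|E\|^2,
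$$
which is nonnegative near $\theta^\circ$. ∎

### Proof of Theorem 5

We reduce from 3-SAT with three distinct variables in each clause.

*Bilinear equations.* For each variable, introduce vectors $a,a',a''\in\mathbb R^2$ and the equations
$$
a_1a'_2-a_2a'_1=0,\qquad a'_1a''_2-a'_2a''_1=0,\qquad a''_1a_2=0.
$$
For nonzero vectors, these say that the three vectors are parallel and that exactly one of $a_1,a_2$ vanishes. Read $a_1=0$ as true and $a_2=0$ as false.

For each clause, introduce $z\in\mathbb R^3$. If its $i$-th literal involves the variable with vector $a$, impose $z_ia_1=0$ when the literal is positive and $z_ia_2=0$ when it is negated. A nonzero $z$ exists exactly when some literal is true.

Rename all these vectors $x_1,\dots,x_l$. The formula is satisfiable if and only if the system has a solution with every $x_k\ne0$. Each pair of vectors shares at most one equation.

*Orthonormal vectors.* Each equation has the form $\langle Ex_k,E'x_{k'}\rangle=0$, where $E$ and $E'$ have two rows and entries in $\{0,\pm1\}$. Let $\mathbb R^p$ consist of a private block of coordinates for each $x_k$ and two coordinates for each equation. Then $p>l$.

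Define $T_kx_k\in\mathbb R^p$ as follows. It contains $x_k$ in the private block of $k$, the corresponding vector $Ex_k$ or $E'x_k$ in the block of each equation involving $x_k$, and zeros elsewhere. For $k\ne k'$, the inner product $\langle T_kx_k,T_{k'}x_{k'}\rangle$ is the left side of their common equation, or zero if there is none.

Let $N_k=I-T_kV_k$, where $V_k$ selects the private block of $k$. Then $T_k$ is injective and $\ker N_k=\operatorname{range}T_k$. So the formula is satisfiable if and only if
$$
m^*:=\min\Big\{\sum_{k=1}^l\|N_ku_k\|^2:\ u_1,\dots,u_l\in\mathbb R^p\text{ orthonormal}\Big\}=0.
$$

*The labels.* Put $N_{l+1}=0$ and
$$
\Sigma_k=cI-N_k^\top N_k+N_{k+1}^\top N_{k+1},
$$
where $c$ is a polynomially bounded integer that makes every $\Sigma_k$ diagonally dominant with nonnegative diagonal. Each $\Sigma_k$ is then a sum of polynomially many matrices $vv^\top$, with $v$ of the form $e_a$ or $e_a\pm e_{a'}$. Hence $\Sigma_k=Z_kZ_k^\top$ for an explicit integer matrix $Z_k$. Pad with zero columns so that every $Z_k$ has the same number $q\ge p$ of columns, and set $Z=[Z_1,\dots,Z_l]$.

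*The network.* Let $n=lq$. For $k<l$, let $W_k$ delete the first $q$ coordinates of its input. Let $W_l$ keep $p$ of the remaining $q$ coordinates. Take $r_k=1$ for all $k$ and $Y=M_0+Z$. Then $\operatorname{rank}M_0=p$ and $b_j=\lceil j/q\rceil$.

A matrix lies in $\mathcal V$ exactly when there are orthonormal vectors $u_1,\dots,u_l$ such that, for every $k$, its $k$-th block of columns lies in $\operatorname{span}(u_1,\dots,u_k)$. By Proposition 1,
$$
2\inf F=\|Z\|^2-\max_{u}\sum_{i=1}^lu_i^\top\Big(\sum_{k\ge i}\Sigma_k\Big)u_i=\|Z\|^2-\frac{c\,l(l+1)}2+m^*,
$$
where we used $\sum_{k\ge i}\Sigma_k=c(l-i+1)I-N_i^\top N_i$. Thus the formula is satisfiable if and only if
$$
\inf F\le\tfrac12\|Z\|^2-\tfrac14c\,l(l+1).
$$
The construction takes polynomial time. ∎

## B Proof of the Lemmas

### Proof of Lemma 1

Let $\xi'\in\mathcal X$ be near $\xi$. By lower semicontinuity of rank, $\operatorname{range}Q_k(\xi')=\operatorname{range}P_k(\theta)$. The rank of $Q_k(\xi')$ is thus constant, so its pseudoinverse is continuous in $\xi'$. Define $\sigma(\xi')=(A'_k,B'_k)_k$ by
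$$
B'_k=B_k+Q_k(\xi')^+\big(C'_k-Q_k(\xi')B_k\big).
$$
Then $\sigma(\xi)=\theta$ and $Q_k(\xi')B'_k=C'_k$.

We have $P_l=Q_l=I$. If $P_k(\sigma(\xi'))=Q_k(\xi')$, then
$$
P_{k-1}(\sigma(\xi'))=Q_k(\xi')W_k+C'_kA'_k=Q_{k-1}(\xi').
$$
By downward induction, $\Psi(\sigma(\xi'))=\xi'$.

If $\operatorname{rank}M(\theta)=p$, then every $P_k(\theta)$ has rank $p$. In this case $\mathcal X$ is the whole space and $\sigma$ is smooth. So $\Psi$ has a smooth local right inverse through $\theta$, and it is a submersion there. ∎

### Proof of Lemma 2

Consider the affine space
$$
\mathcal F=\{\theta':\ A'_k=A_k\text{ and }P_k(\theta)(B'_k-B_k)=0\text{ for all }k\in[l]\}.
$$
By downward induction, every $P_k$ is constant on $\mathcal F$. Hence $\Psi$ and $M$ are constant on $\mathcal F$. We write $\mathrm d$ for the derivative.

**Claim.** *Suppose that $W_{l:1}$ has rank $p$. If a linear functional $\Lambda$ satisfies $\Lambda\circ\mathrm d\Psi(\theta')=0$ for all $\theta'\in\mathcal F$ near $\theta$, then $\Lambda=0$.*

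The claim implies the lemma. Indeed, $W_{l:1}$ has rank $p$ by (3). By (★), all $\theta'\in\mathcal F$ near $\theta$ are local minimizers, and hence critical points. So the claim applies to the derivative $\Lambda$ of $\xi\mapsto h(Q_0(\xi)-M_0)$ at $\Psi(\theta)$. This derivative vanishes, which is (6).

We prove the claim by induction on $l$. For $l=1$, the map $\Psi$ is the identity. For $l>1$, let $\bar\theta$ collect the parameters of layers $2,\dots,l$, and let $\bar\Psi$ and $\bar{\mathcal F}$ be the corresponding objects for this shorter network. It satisfies the hypothesis of the claim, because $W_{l:2}$ has rank $p$. We have
$$
\Psi(\theta)=\big(A_1,\ P_1(\bar\theta)B_1,\ \bar\Psi(\bar\theta)\big).
$$
Write $\Lambda=(\Xi,\Gamma,\bar\Lambda)$ accordingly. Varying $A_1$ gives $\Xi=0$, and varying $B_1$ gives
$$
P_1^\top\Gamma=0. \tag{14}
$$
Varying $\bar\theta$ in an arbitrary direction $\delta$ gives
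$$
\big\langle\Gamma,\ \mathrm dP_1(\bar\theta')[\delta]\,B_1'\big\rangle+\bar\Lambda\big(\mathrm d\bar\Psi(\bar\theta')[\delta]\big)=0. \tag{15}
$$
Since $\mathcal F$ is a product, (15) holds for every $\bar\theta'\in\bar{\mathcal F}$ near $\bar\theta$ and, independently, for every $B_1'$ near $B_1$ with $P_1(B_1'-B_1)=0$.

Suppose that the $i$-th column $\gamma$ of $\Gamma$ is nonzero, and let $z\in\ker P_1$. Subtract (15) at $B_1'=B_1$ from (15) at $B_1'=B_1+\epsilon ze_i^\top$. This gives
$$
\gamma^\top\mathrm dP_1(\bar\theta')[\delta]\,z=0
$$
for all $\delta$ and all $\bar\theta'\in\bar{\mathcal F}$ near $\bar\theta$.

Now $P_1=Q_1\circ\bar\Psi$, and $\bar\Psi$ is constant on $\bar{\mathcal F}$. The induction hypothesis therefore applies to the derivative of the function $\gamma^\top Q_1(\cdot)z$ at $\bar\Psi(\bar\theta)$, and shows that this derivative is zero. By (4), its component with respect to $C_k$ is $\gamma\,(A_kW_{k-1:1}z)^\top$. Hence $A_kW_{k-1:1}z=0$ for every $k\ge2$. Using (4) again,
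$$
0=P_1z=W_{l:1}z.
$$

We have shown that $\ker P_1\subseteq\ker W_{l:1}$. Hence $\operatorname{rank}P_1\ge\operatorname{rank}W_{l:1}=p$, and (14) forces $\gamma=0$. This is a contradiction, so $\Gamma=0$. Equation (15) and the induction hypothesis now give $\bar\Lambda=0$. ∎

### Proof of Lemma 3

Fix $U$ and $T$, depending only on $\Delta$, such that $U\Delta T$ is canonical. Replace $(C,S)$ by $(UC,ST)$ and $h$ by $h(U^{-1}\,\cdot\,T^{-1})$. This preserves local minimality. It transforms the gradient by $G\mapsto U^{-\top}GT^{-\top}$, which is an isomorphism from $N_\Delta$ to $N_{U\Delta T}$. We may therefore assume that $\Delta=\sum_{a=1}^te_ae_{j_a}^\top$.

Let $j$ be the first index with $s:=\operatorname{rank}\Delta_{1:j}<\rho_j$. Then $s<\min\{b_j,p\}$. Moreover,
$$
\operatorname{rank}\Delta_{1:j-1}=\rho_{j-1}\ge\rho_j-1\ge s,
$$
so $j$ is not a pivot and the $j$-th column of $\Delta$ is zero. The $j$-th column of every tangent vector to the orbit thus lies in $\operatorname{span}(e_1,\dots,e_s)$. Hence $e_{s+1}e_j^\top\in N_\Delta$, and
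$$
N'_\Delta:=\{G\in N_\Delta:\ G_{s+1,j}=0\}
$$
is a proper subspace of $N_\Delta$. By (O1), it remains to show that $G=\nabla h(\Delta)$ satisfies $G_{s+1,j}=0$. We may assume that $g_j\ne0$.

First, the columns $c_1,\dots,c_{b_j}$ are independent. Otherwise there is $\gamma\ne0$, supported on the first $b_j$ coordinates, with $C\gamma=0$. The pair $(C,S+\epsilon\gamma e_j^\top)$ is then admissible and has product $\Delta$. By (★) and (6), $g_j\gamma^\top=0$, a contradiction.

Since $b_j>s$, these columns cannot all lie in $\operatorname{span}(e_1,\dots,e_s)$. So $C_{ai}\ne0$ for some $i\le b_j$ and some $a\ge s+1$. Define
$$
U_\epsilon=I+\epsilon e_{s+1}e_a^\top,\qquad
T_\epsilon=\begin{cases}I+\epsilon e_{j_{s+1}}e_{j_a}^\top&\text{if }a\le t,\\ I&\text{if }a>t.\end{cases}
$$
Then $T_\epsilon$ is upper triangular and $U_\epsilon\Delta=\Delta T_\epsilon$. For small $\epsilon$, the pair $(U_\epsilon C,ST_\epsilon^{-1})$ is admissible and has product $\Delta$, so it is a local minimizer by (★). Applying (6) to this pair and to $(C,S)$ gives
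$$
0=g_j^\top U_\epsilon c_i=\epsilon\,G_{s+1,j}\,C_{ai}.
$$
Hence $G_{s+1,j}=0$. ∎

### Proof of Lemma 4

This fact is classical, and we include a proof for completeness. Let $\Delta$ be a local minimizer. If $\operatorname{rank}\Delta<s$, then all rank-one perturbations are feasible, so $\Delta=Z$.

Otherwise, multiplying $\Delta$ on either side by matrices near the identity shows that $(Z-\Delta)\Delta^\top=0$ and $\Delta^\top(Z-\Delta)=0$. Singular value decompositions of $\Delta$ and of $Z-\Delta$ therefore combine into one of $Z$.

Suppose that $\Delta$ has a singular triple $(\alpha,u,v)$ and $Z-\Delta$ has a singular triple $(\alpha',u',v')$ with $\alpha'>\alpha>0$. Replace the term $\alpha uv^\top$ of $\Delta$ by
$$
\alpha(u\cos t+u'\sin t)(v\cos t+v'\sin t)^\top.
$$
This preserves the rank and the norm of $\Delta$, and it increases $\langle\Delta,Z\rangle$ by $\alpha(\alpha'-\alpha)\sin^2t$. That contradicts local minimality. So $\Delta$ carries $s$ largest singular values of $Z$, and it is a global minimizer by the theorem of Eckart and Young (1936). ∎
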